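# Certified Safe Policy Improvement in Factored Environments with a Minimax Count Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often each transition component of a factored MDP must be observed before a safe policy improvement algorithm can rely on it. The theorem of Simão and Spaan (2019a) asks for a count that is quadratic in the number of factors, quadratic in the horizon and linear in the domain size. We show that this theorem fails for every threshold, because it omits the probability of reaching poorly observed state-action pairs, and we repair it. Our main result is an algorithm that has zero admissible loss and certifies its own improvement. When factors do not share components, its threshold is linear in the number of factors and in the horizon, and it has no domain-size term. A lower bound matches its leading term up to a universal constant, with or without sharing. We also prove that planning in the maximum likelihood model cannot attain this threshold.

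## Introduction

Safe Policy Improvement (SPI) uses a batch of past experience to replace a running *behavior policy* by one that is, with high probability, no worse. SPI with Baseline Bootstrapping (SPIBB) changes the policy only where the batch holds at least $m$ observations (Laroche, Trichelair, and Tachet des Combes 2019). The threshold $m$ therefore decides how much data is needed before anything improves.

Simão and Spaan (2019a) apply the threshold to the transition components of a factored model. Consider $|X|$ factors with domain size $d$, $|\mathcal Q|$ components and horizon $H=1/(1-\gamma)$. For a loss of $\epsilon V_{\max}$ at confidence $1-\delta$, their theorem requires

$$m=\frac{32\,|X|^2H^2}{\epsilon^2}\log\frac{|\mathcal Q|2^{d}}{\delta}.\tag{1}$$

This result raises two issues. The first is validity. A factored model can approve an action that the behavior policy almost never takes, and the action may lead to states where the model is unreliable. We show that the theorem needs a term for this event and that no algorithm can do without one.

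The second is the size of (1). Define

$$L=|X|\log\frac{2|\mathcal Q|}{|X|}+\log\frac1\delta,$$

and let $\kappa\le|X|$ be the largest number of factors that use the same component in one step. A network with a separate table for each factor has $\kappa=1$. Our main contribution (Theorem 1) is an algorithm that, on trajectories of length at most $t_{\max}$, needs only

$$m=O\!\left(\kappa L\left(\frac{H}{\epsilon^2}+H\log^3(2H)+t_{\max}\right)\right).\tag{2}$$

With high probability its policy is at least as good as the behavior policy, and $\epsilon$ only limits the improvement it may miss. Every algorithm with this guarantee needs $m=\Omega(\kappa LH/\epsilon^2)$ (Theorem 2).

## Background

This section fixes the notation for the environment and the data.

### Markov Decision Process

An MDP $M=\langle S,A,T,R,\gamma\rangle$ has finite state and action sets, an unknown transition function $T$, a known reward $R:S\times A\to[0,1]$ and a discount $\gamma\in(0,1)$. We write $V(\pi,M)$, or $V(\pi)$, for the expected discounted return of $\pi$ from the initial state $s_0$. It lies in $[0,V_{\max}]$, where $V_{\max}=H$.

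### Factored MDPs

Following Strehl (2007), a state assigns values to factors $X_1,\dots,X_{|X|}$. A known dependence function $D$ gives each factor an *identifier*, and

$$T(s'\mid s,a)=\prod_i P\big(s_i'\mid D(s,a,X_i)\big).$$

The set $\mathcal Q$ contains the pairs $(X_i,j)$ such that $j=D(s,a,X_i)$ for some $(s,a)$.

We call $z(s,a)=(D(s,a,X_i))_i$ the *signature* of $(s,a)$. It determines the next-state distribution, denoted $T_z$. The *multiplicity* $\kappa$ is the largest number of times an identifier occurs in one signature. By the inequality of arithmetic and geometric means, the number $Z$ of signatures is at most $(|\mathcal Q|/|X|)^{|X|}$. Together with $|X|\le2^{|X|-1}$, this gives

$$\log(2Z/\delta)\le L,\qquad \log(2|\mathcal Q|/\delta)\le L.\tag{3}$$

### Learning from a Batch

The counter $n(j)$ is the number of factor transitions with identifier $j$ in the batch $\mathcal D$. Their empirical distributions define the maximum likelihood model $\hat M$, in which unobserved components are arbitrary.

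In proofs we give each identifier $j$ its own infinite i.i.d. sequence with law $P(\cdot\mid j)$, called its *stack*. Each factor transition reads the next unused entry of the appropriate stack. This generates the batch with the correct law, and the batch reveals the first $n(j)$ entries of stack $j$.

## Safe Policy Improvement

This section recalls the factored SPIBB theorem, shows what it omits and gives a first repair.

### Optimization Criterion

An algorithm is safe with admissible loss $\zeta$ if its output $\pi$ satisfies $V(\pi)\ge V(\pi_b)-\zeta$ with probability at least $1-\delta$, where $\pi_b$ is the behavior policy. Returning $\pi_b$ is always safe, so we also measure how much of the available improvement an algorithm obtains.

### Factored SPI by Baseline Bootstrapping

Given thresholds $m_i$, the set $\mathfrak B$ of *bootstrapped* pairs contains every $(s,a)$ with $n(D(s,a,X_i))<m_i$ for some $i$. The other pairs are *known*. We write $\mathfrak B_m$ when all thresholds equal $m$. The class $\Pi_b$ consists of the policies that agree with $\pi_b$ on $\mathfrak B$.

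Factored $\Pi_b$-SPIBB uses dynamic programming to find the policy $\pi_{pol}\in\Pi_b$ that is optimal in $\hat M$ at every state. Theorem 1 of Simão and Spaan (2019a), with its accuracy parameter rescaled, asserts that threshold (1) gives

$$\zeta=\epsilon V_{\max}-V(\pi_{pol},\hat M)+V(\pi_b,\hat M)\le\epsilon V_{\max}.$$

### The Exit Probability

The concentration bound behind that assertion controls one step from a known pair. The return also depends on the bootstrapped pairs reached later.

**Proposition 1.** *Fix $\gamma$ and any thresholds. There are MDPs with three factors, and batches of trajectories of $\pi_b$, for which the following hold.*

*(a) With probability at least $0.09$, $V(\pi_{pol})\le V(\pi_b)-\gamma^2V_{\max}/5$.*

*(b) For every algorithm there is such an MDP on which, with probability at least $0.4$, the output is at least $\gamma^2V_{\max}/4$ below $\max_{\pi\in\Pi_b}V(\pi)$.*

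*Proof.* Let $A=\{0,1\}^2$. For $i=1,2$, the binary factor $X_i$ moves to $a_i$ and has identifier $(i,a_i)$. Factor $X_3$ begins at *start* and moves to *mid*. From *mid* it moves to *draw*, unless $X_1=X_2=1$. In that case it enters a lottery, which leads to *win* with probability $p$ and to *lose* otherwise.

The values *draw*, *win* and *lose* are absorbing, with rewards $1/2$, $1$ and $0$. All other rewards are zero. The lottery has its own identifier, and otherwise the identifier of $X_3$ is its current value. Opening with $(1,1)$ is thus worth $\gamma^2Hp$, and any other opening is worth $\gamma^2H/2$.

The behavior policy plays $(1,1)$ with probability $\eta$ and divides the rest equally between $(1,0)$ and $(0,1)$. The batch has $N$ trajectories of length three. As $N\to\infty$, all four actions are known at $s_0$ with probability tending to one.

For (a), take $p=1/4$ and $\eta=1/N$. With probability at least $1/(4e)>0.091$, the lottery is observed exactly once and is won. If the four actions are also known, $\pi_{pol}$ opens with $(1,1)$ and loses $\gamma^2H(1-1/N)/4$. Take $N$ large.

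For (b), take $\eta=0$, so that the batch has the same law for $p=0$ and $p=1$. Let $y$ be the probability that the output opens with $(1,1)$. When the four actions are known, the shortfalls in the two MDPs are $y\gamma^2H/2$ and $(1-y)\gamma^2H/2$. One of the events $y\ge1/2$ and $y\le1/2$ has probability at least $1/2$. □

Part (a) contradicts the asserted theorem whenever $\epsilon<\gamma^2/5$ and $\delta<0.09$. Part (b) shows that every guarantee relative to $\Pi_b$ needs a correction. Let $\tau$ be the first time a pair in $\mathfrak B$ is played, and define the *exit probability*

$$u(\pi)=\mathbb E_\pi[\gamma^{\tau+1}].$$

It is zero for policies that stay among the known pairs. Let $\hat u(\pi)$ be the same quantity computed in $\hat M$. With this term the original algorithm has a valid bound, at a threshold smaller than (1) by a factor of order $|X|H$.

**Proposition 2.** *Let the thresholds be integers $m_i\ge|X|H\epsilon^{-2}\log(|\mathcal Q|2^{|Dom(X_i)|}/\delta)$. For any batch, even one collected adaptively, Factored $\Pi_b$-SPIBB is safe with*

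$$\zeta=V_{\max}\big(2\epsilon+\hat u(\pi_{pol})+\hat u(\pi_b)\big)-V(\pi_{pol},\hat M)+V(\pi_b,\hat M).$$

*Proof.* Let $\hat P_k$ be the empirical distribution of $k$ i.i.d. samples from a law $P$ on $d$ points. Agrawal (2020) proves that $\mathbb E\,e^{t\,\mathrm{KL}(\hat P_k\|P)}\le(1-t/k)^{-(d-1)}$ for $0\le t<k$. The sequence $\hat P_k$ is a reverse martingale and $e^{m\,\mathrm{KL}(\cdot\|P)/2}$ is convex. Doob's inequality therefore gives

$$\Pr\Big(\sup_{k\ge m}\mathrm{KL}(\hat P_k\|P)>x\Big)\le2^{d-1}e^{-mx/2}.$$

Apply this to every stack with $x=2\epsilon^2/(|X|H)$. With probability at least $1-\delta$, every known pair has $\mathrm{KL}(\hat T(\cdot\mid s,a)\|T(\cdot\mid s,a))\le2\epsilon^2/H$.

Let $M'$ use $\hat T$ on known pairs and $T$ elsewhere. For every $\pi$ we have $|V(\pi,M')-V(\pi,\hat M)|\le H\hat u(\pi)$. Now stop the trajectory at an independent time that equals $t$ with probability $(1-\gamma)\gamma^t$. The value is $H$ times the expected reward at that time. By the chain rule, the stopped trajectories in $M'$ and $M$ have divergence at most $2\epsilon^2$. Pinsker's inequality gives $|V(\pi,M')-V(\pi,M)|\le\epsilon H$. Apply both bounds to $\pi_{pol}$ and to $\pi_b$. □

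## Certified Factored Safe Policy Improvement

This section removes the domain size and the admissible loss from Proposition 2. We first describe a planner that works directly with samples, then build the SPI algorithm on it, and finally analyze both.

### Planning from Sample Maps

A *sample map* is a random function $f$ from signatures to states with $f(z)\sim T_z$ for each $z$. Its values at different signatures may be arbitrarily dependent. We need this generality because one observation of a component serves every signature that contains it. A *draw* is a pair $(f,f')$ of independent sample maps, and different draws are independent.

Write $T_z\phi$ and $\mathrm{Var}_z\phi$ for the mean and variance of $\phi:S\to\mathbb R$ under $T_z$. Given draws $(f_i,f_i')$, functions $\phi_i$ and parameters $\lambda,\ell>0$, we estimate $\sum_iT_z\phi_i$ from below by

$$\mathrm{Est}(z)=\sum_i\Big[\phi_i(f_i(z))-\lambda\big(\phi_i(f_i(z))-\phi_i(f'_i(z))\big)^2\Big]-\frac\ell\lambda.\tag{4}$$

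The planner solves a cost minimization problem. Each state has finitely many *choices* $o$, with known costs $g(s,o)\ge0$ and known weights $w(s,o,z)\ge0$ satisfying $\sum_zw(s,o,z)\le\gamma$. Define

$$(Wy)(s,o)=\sum_zw(s,o,z)\,y(z),\qquad(\mathcal PF)(s,o)=\sum_zw(s,o,z)\,T_zF.$$

A *selector* $\mu$ picks one choice per state. Its total cost $C^\mu_g$ solves $C(s)=(g+\mathcal PC)(s,\mu(s))$. The optimal cost $C_g^*=\min_\mu C^\mu_g$ satisfies $C_g^*=\min_o(g+\mathcal PC_g^*)$.

For accuracy $\epsilon$ and confidence parameter $\delta$, set

$$I=\lceil6H\rceil,\quad J=\lceil\log_2I\rceil,\quad K=\Big\lceil\log_2\frac{2H}\epsilon\Big\rceil,\quad\bar\ell=\log\frac{4ZKI}\delta,\quad b=\lceil1024J\bar\ell\rceil.$$

**The subroutine Halve$(g,r)$.** Let $\rho=r/(4H)$ and $a_j=2^{j+1}-2$, and put $U_t=0$ for $t\le0$. For $t=0,\dots,I-1$, perform the following steps.

1. Take a fresh block of $b$ draws, called block $t$.
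2. For $0\le j<J$, let $F_{t,j}=U_{t-a_j}-U_{t-a_{j+1}}$.
3. For each $j$ with $t-a_j>0$, attach the function $F_{t,j}/(2^jb)$ to every draw in blocks $t-a_j,\dots,t-a_j+2^j-1$. These windows are disjoint. Compute a single estimate $\mathrm{Est}_t$ from all of them by (4), with $\lambda=b/(128J\rho)$ and $\ell=\bar\ell$.
4. Let $U_{t+1}(s)$ be the projection of $\min_o(g+W\mathrm{Est}_t)(s,o)$ onto $[U_t(s),U_t(s)+\rho]$.

The subroutine returns $U_I$. The combination of small steps, one-sided iterates and dyadic differences is due to Chen, Lu, and Zhang (2026). Our disjoint windows put all scales into one martingale, so the confidence term is paid once.

**Algorithm 1: Plan$(g,w,\epsilon,\delta)$.** Set $g_0=g$. For $k=0,\dots,K-1$:

1. Let $r_k=2^{-k}$, $\theta_k=2^{-k/4}\epsilon/128$, $\ell_k=\log(2^{k+3}Z/\delta)$ and $q_k=\lceil H\ell_kr_k/\theta_k^2\rceil$.
2. Let $U^k=\min\{r_k,\mathrm{Halve}(g_k,r_k)\}$.
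3. Compute $\mathrm{Est}^k$ by (4) from $q_k$ fresh draws, with $\phi_i=U^k/q_k$, $\lambda=\theta_kq_k/r_k$ and $\ell=\ell_k$.
4. Let $g_{k+1}=\max\{0,\;g_k+W\mathrm{Est}^k-U^k\}$.

Return $U=\sum_kU^k$ and a selector $\hat\mu(s)\in\arg\min_og_K(s,o)$.

### Certified Policy-Based SPIBB

From now on, $\mathcal D$ consists of an even number of i.i.d. trajectories with at most $t_{\max}$ transitions each. One half decides which components to trust, and the other half supplies the samples.

**Algorithm 2: Certified Factored SPIBB$(\mathcal D,\pi_b,D,m,\epsilon,\delta)$.**

1. Split $\mathcal D$ into halves with counters $n_1$ and $n_2$. Call $j$ *trusted* if $n_1(j)\ge m/5$. Let $\mathfrak B'$ contain the pairs that have an untrusted identifier.
2. If some trusted $j$ has $n_2(j)<m/20$, return $(\pi_b,0)$.
3. Cut the second-half observations of each trusted identifier into consecutive groups of $\kappa$. For $i\le m/(20\kappa)$, define the $i$-th sample map on the signatures whose identifiers are all trusted: the factors with identifier $j$ read, in order, distinct entries of the $i$-th group of $j$.
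4. For a distribution $p$ over actions, define
$$w(s,p,z)=\gamma\sum_{a:\,(s,a)\notin\mathfrak B',\;z(s,a)=z}p(a),$$
$$g_b(s,p)=\frac1H\sum_ap(a)\big(1-R(s,a)\big),\qquad g(s,p)=g_b(s,p)+\gamma\sum_{a:\,(s,a)\in\mathfrak B'}p(a).$$
5. Compute $(U,\hat\pi)=\mathrm{Plan}(g,w,\epsilon/2,\delta/4)$. The choices at $s$ are the vertices of the polytope of distributions that agree with $\pi_b(s,\cdot)$ on $\mathfrak B'$.
6. Compute $U_b$ by $\mathrm{Plan}(g_b,w,\epsilon/2,\delta/4)$ from the same maps, with $\pi_b(s,\cdot)$ as the only choice at $s$.
7. Let $G=H\big(U_b(s_0)-U(s_0)-\epsilon/2\big)$. Return $(\hat\pi,G)$ if $G>0$, and $(\pi_b,0)$ otherwise.

Like Factored $\Pi_b$-SPIBB, this algorithm enumerates the states. Its savings are in data.

### Theoretical Analysis

We begin with the estimator (4). Inequalities between functions are pointwise.

**Lemma 1.** *Suppose that each $\phi_i$ takes values in $[0,c]$ and is determined by the draws before draw $i$, and that $\lambda c\le1/4$. With probability at least $1-2Ze^{-\ell}$, every signature $z$ satisfies*

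$$0\le\sum_iT_z\phi_i-\mathrm{Est}(z)\le4\lambda\sum_i\mathrm{Var}_z\phi_i+\frac{2\ell}\lambda.\tag{5}$$

*Proof.* Fix $z$ and let $v_i=\mathrm{Var}_z\phi_i$. Let $\xi_i$ be $\lambda$ times the difference between the $i$-th summand of (4) and $T_z\phi_i$. Then $|\xi_i|\le1$. Conditionally on the earlier draws,

$$\mathbb E\xi_i=-2\lambda^2v_i,\qquad\mathbb E\xi_i^2\le\lambda^2v_i(1+\sqrt2\lambda c)^2\le2\lambda^2v_i,$$

where the second bound uses the triangle inequality in $L^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we obtain $\mathbb Ee^{\xi_i}\le1$ and $\mathbb Ee^{-\xi_i-4\lambda^2v_i}\le1$.

Multiplying these bounds and applying Markov's inequality, each of the events $\sum\xi_i>\ell$ and $-\sum\xi_i>4\lambda^2\sum v_i+\ell$ has probability at most $e^{-\ell}$. The middle term of (5) equals $(\ell-\sum\xi_i)/\lambda$. A union bound over $z$ finishes the proof. □

Call $U$ *feasible* for $g$ if its slack $\sigma_U=g+\mathcal PU-U$ is nonnegative at every $(s,o)$. The map $g\mapsto C^\mu_g$ is linear and monotone, also on signed costs, and it satisfies

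$$C^\mu_{\mathcal PF-F}=-F,\qquad C^\mu_1\le H.\tag{6}$$

In particular, every feasible $U$ is at most $C^*_g$. The next lemma is a one-step form of the variance bound used by Chen, Lu, and Zhang (2026).

**Lemma 2.** *If $U$ and $U'$ are feasible and $F=U-U'$ takes values in $[0,c]$, then*

$$W\,\mathrm{Var}F\le\mathcal P(F^2)-F^2+2c\,\sigma_{U'}.$$

*Proof.* The weights sum to at most one, so Cauchy–Schwarz gives $W\,\mathrm{Var}F\le\mathcal P(F^2)-(\mathcal PF)^2$. Moreover, $F-\mathcal PF=\sigma_{U'}-\sigma_U\le\sigma_{U'}$ and $0\le F+\mathcal PF\le2c$. Since $\sigma_{U'}\ge0$, it follows that $F^2-(\mathcal PF)^2\le2c\,\sigma_{U'}$. □

We use this inequality to absorb the estimation errors of Halve into a potential function.

**Lemma 3.** *Suppose that $g\ge0$, that $C^*_g\le r$, and that (5) holds for every $\mathrm{Est}_t$. Then $U_I$ is nonnegative and feasible, and $C_g^*-U_I\le r/2$.*

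*Proof.* Since $a_0=0$ and $a_J\ge I$, we have $\sum_jF_{t,j}=U_t$. The projection ensures $0\le F_{t,j}\le c_j:=2^{j+1}\rho$, and the scales omitted in step 3 have $F_{t,j}=0$. Substituting $\lambda$ and $b$ into (5) gives

$$0\le T_zU_t-\mathrm{Est}_t(z)\le\frac1{16J}\sum_j\frac{\mathrm{Var}_zF_{t,j}}{c_j}+\frac\rho4.\tag{7}$$

The zero function is feasible. If $U_t$ is feasible, the left inequality gives $U_{t+1}\le g+\mathcal PU_t\le g+\mathcal PU_{t+1}$. Hence all iterates are feasible.

Define the nonnegative potential

$$\Psi_t=\frac1{16J}\sum_{j=0}^{J-1}\Big(\frac{F_{t,j}^2}{c_j}+2U_{t-a_{j+1}}\Big).$$

In one iteration, $F_{t,j}$ and $U_{t-a_{j+1}}$ each grow by at most $\rho$. Each summand therefore grows by at most $4\rho$, and $\Psi_{t+1}\le\Psi_t+\rho/4$. Applying Lemma 2 to each scale in (7) yields

$$\mathcal PU_t-W\mathrm{Est}_t\le\mathcal P\Psi_t-\Psi_t+\frac g8+\frac\rho4.\tag{8}$$

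Let $x_t=\max\{r-t\rho/2,\;r/4\}$. We prove by induction that

$$U_t\ge\tfrac78C_g^*+\Psi_t-x_t.\tag{9}$$

It holds at $t=0$ because $\Psi_0=0$ and $C_g^*\le r$. If it holds at $t$, then

$$\begin{aligned}g+W\mathrm{Est}_t&\overset{(a)}\ge\tfrac78g+\mathcal P(U_t-\Psi_t)+\Psi_t-\tfrac\rho4\\&\overset{(b)}\ge\tfrac78(g+\mathcal PC_g^*)-\gamma x_t+\Psi_t-\tfrac\rho4\\&\overset{(c)}\ge\tfrac78C_g^*+\Psi_t-x_t+\tfrac{3\rho}4.\end{aligned}$$

Here (a) is (8), (b) is (9), and (c) uses the Bellman equation and $(1-\gamma)x_t\ge\rho$. By (9), $U_t+\rho$ is also at least the last expression. Hence so is $U_{t+1}$, and

$$U_{t+1}\ge\tfrac78C_g^*+\Psi_{t+1}-x_t+\tfrac\rho2\ge\tfrac78C_g^*+\Psi_{t+1}-x_{t+1}.$$

Finally, $x_I=r/4$, so (9) gives $C_g^*-U_I\le r/8+r/4\le r/2$. □

Repeated halving gives the guarantee of the planner.

**Proposition 3.** *Let $\epsilon,\delta\in(0,1)$, and suppose $C_g^\mu\le1$ for every selector $\mu$. Algorithm 1 uses*

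$$O\Big(H\big(\epsilon^{-2}+\log^3(2H)\big)\log(2Z/\delta)\Big)$$

*sample maps. With probability at least $1-\delta$, its output satisfies $U\le C^*_g\le C^{\hat\mu}_g\le U+\epsilon$ at every state.*

*Proof.* We first check that Lemma 1 applies to every estimate. In Halve, $F_{t,j}$ depends only on draws before block $t-a_j$, and the attached functions lie in $[0,2\rho/b]$. Thus $\lambda c=1/(64J)$. In step 3 of Algorithm 1, $\lambda c=\theta_k\le1/4$. The total failure probability is at most

$$2ZKIe^{-\bar\ell}+\sum_k2Ze^{-\ell_k}\le\delta.$$

Assume from now on that (5) always holds.

We show by induction that $C^*_{g_k}\le r_k$ and that $C^\mu_{g_k}\le1$ for all $\mu$. This is true for $k=0$. If it is true for $k$, Lemma 3 applies. The output of Halve is then at most $C^*_{g_k}\le r_k$, so it equals $U^k$.

Put $e_k=g_k+\mathcal PU^k-U^k-g_{k+1}$. Feasibility of $U^k$ and (5) give

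$$0\le e_k\le\frac{4\theta_k}{r_k}W\,\mathrm{Var}U^k+\frac{2\theta_k}H.$$

Lemma 2 with $U'=0$ bounds $W\,\mathrm{Var}U^k$ by $\mathcal P((U^k)^2)-(U^k)^2+2r_kg_k$. By (6), every $\mu$ therefore satisfies

$$0\le C^\mu_{e_k}\le8\theta_kC^\mu_{g_k}+2\theta_k\le10\theta_k,\qquad C^\mu_{g_{k+1}}=C^\mu_{g_k}-U^k-C^\mu_{e_k}.$$

It follows that $C^\mu_{g_{k+1}}\le1$ and $C^*_{g_{k+1}}\le C^*_{g_k}-U^k\le r_{k+1}$, which closes the induction.

Summing over $k$, we obtain

$$C^\mu_g=U+C^\mu_{g_K}+\sum_kC^\mu_{e_k}.$$

The last two terms are nonnegative, so $U\le C^*_g$. The sum is at most $10\sum_k\theta_k\le\epsilon/2$. Also $g_K(s,\hat\mu(s))\le C^*_{g_K}(s)\le\epsilon/(2H)$, so $C^{\hat\mu}_{g_K}\le\epsilon/2$. This proves the accuracy claim.

It remains to count draws. Since $r_k/\theta_k^2=128^2\,2^{-k/2}\epsilon^{-2}$, we have $\sum_kq_k=O(H\epsilon^{-2}\log(2Z/\delta))$. The calls to Halve use $KIb=O(H\log^3(2H/\epsilon)\log(2Z/\delta))$ draws. Finally, $\log^3(2H/\epsilon)=O(\log^3(2H)+\epsilon^{-2})$. □

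We can now prove the main result.

**Theorem 1 (Safe Policy Improvement of Certified Factored SPIBB).** *There is a universal constant $c_1$ such that the following holds. Let $\epsilon,\delta\in(0,1)$ and*

$$m\ge c_1\,\kappa L\left(\frac H{\epsilon^2}+H\log^3(2H)+t_{\max}\right),$$

*and define $\Pi_b$ and $u$ from $\mathfrak B_m$. Algorithm 2 returns a stationary policy $\pi_{out}$ that agrees with $\pi_b$ on $\mathfrak B_{m/5}$, and a number $G_{out}\ge0$. With probability at least $1-\delta$,*

$$V(\pi_{out})-V(\pi_b)\;\ge\;G_{out}\;\ge\;\max_{\pi\in\Pi_b}\Big\{V(\pi)-V(\pi_b)-V_{\max}\big(\epsilon+u(\pi)+u(\pi_b)\big)\Big\}.$$

*In particular, the algorithm is safe with $\zeta=0$, and its output is $\epsilon V_{\max}$-optimal when all pairs are known.*

*Proof.* The agreement with $\pi_b$ follows from $\mathfrak B_{m/5}\subseteq\mathfrak B'$.

*Counters.* The counters $n_1(j)$ and $n_2(j)$ have the same mean $\nu$. Each is a sum of independent variables in $[0,B]$, where $B=\kappa t_{\max}$. Fix $x>0$. If $\nu\le x/2$, the Chernoff bound gives $\Pr(n_1(j)\ge x)\le e^{-x/(6B)}$. Otherwise it gives $\Pr(n_2(j)<x/4)\le e^{-x/(16B)}$. In both cases

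$$\Pr\big(n_1(j)\ge x,\;n_2(j)<x/4\big)\le e^{-x/(16B)}.$$

Use this with $x=m/5$, and again with $x=4m/5$ and the halves exchanged. Except with probability $2|\mathcal Q|e^{-m/(80B)}$, step 2 does not stop the algorithm and every $j$ with $n(j)\ge m$ is trusted. The latter implies $\mathfrak B'\subseteq\mathfrak B_m$. By (3), the exceptional probability is at most $\delta/2$ when $c_1$ is large enough.

*Sample maps.* Condition on the first half, which fixes both planning problems. Generate the second half from independent stacks, and form the maps of step 3 from these stacks whether or not their entries are revealed. The resulting maps are independent. They satisfy $f(z)\sim T_z$, because distinct factors read distinct entries. They coincide with the maps of the algorithm whenever it passes step 2.

By (3), there are enough maps for Proposition 3. We check below that all total costs are at most one. Hence, with probability at least $1-\delta$, the counter event and the conclusions of both planner calls all hold.

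*Values.* Let $\tau'$ be the first time a pair in $\mathfrak B'$ is played, and define

$$V^-(\pi)=\mathbb E_\pi\sum_{t\le\tau'}\gamma^tR(s_t,a_t),\qquad V^+(\pi)=V^-(\pi)+H\,\mathbb E_\pi\gamma^{\tau'+1}.$$

Then $0\le V^-\le V\le V^+\le H$. On the counter event $\tau'\ge\tau$, so $V^+(\pi)-V^-(\pi)\le Hu(\pi)$.

Because $\sum_{t\le\tau'}\gamma^t/H=1-\gamma^{\tau'+1}$, the costs in step 4 satisfy

$$C^\pi_g=1-V^-(\pi)/H,\qquad C^{\pi_b}_{g_b}=1-V^+(\pi_b)/H$$

from every initial state. Both lie in $[0,1]$, as required.

Evaluate $U$ and $U_b$ at $s_0$. Proposition 3 gives

$$V(\hat\pi)\ge H(1-U-\epsilon/2),\qquad V(\pi_b)\le H(1-U_b).$$

Therefore $V(\hat\pi)-V(\pi_b)\ge G$, which proves the first inequality.

Any $\pi\in\Pi_b$ agrees with $\pi_b$ on $\mathfrak B'$, so at each state it is a mixture of the choices in step 5. Costs and weights are linear in $p$, and hence $C^\pi_g\ge C^*_g\ge U$. Consequently

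$$H(1-U)\ge V(\pi)-Hu(\pi),\qquad H(1-U_b)\le V(\pi_b)+Hu(\pi_b)+\epsilon H/2.$$

Subtracting, and using $G_{out}\ge G$, proves the second inequality. □

For $\kappa=1$, the leading term improves on (1) by a factor of order at least $|X|H$, and the term $2^d$ disappears. Even for $\kappa=|X|$, the factor $H$ and the domain size are saved.

The certificate is also local. The proof shows that $H(U_b(s)-U(s)-\epsilon/2)$ bounds the gain of $\hat\pi$ from below at every state $s$. An agent may therefore follow $\pi_b$ until this quantity first becomes positive and then switch to $\hat\pi$ for good. This remains safe however many bootstrapped pairs were played before the switch.

## Worst-Case Analysis

This section shows that the leading term of Theorem 1 is necessary, and that a sharper analysis of the original algorithm could not have produced it.

### A Lower Bound for All Algorithms

**Theorem 2.** *There are universal constants $c_2,\epsilon_0>0$ such that the following holds. Let $\kappa\ge1$ and $k\ge2$ be integers, let $n$ be a positive multiple of $\kappa$, and let $\gamma\ge1/2$, $\epsilon\le\epsilon_0$ and $\delta<1/256$. There is a family of MDPs with common $D$, $R$ and $\pi_b$, with multiplicity $\kappa$, $|X|=3n+1$ and $|\mathcal Q|=(n+1)k+5n$, and there is an even number $N$, with the following property. For every algorithm given $N$ trajectories of $\pi_b$ of length two, there is a member of the family on which, with probability greater than $\delta$,*

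$$\min_jn(j)\ge c_2\frac{\kappa LH}{\epsilon^2}\qquad\text{and}\qquad V(\pi_{out})<\max_\pi V(\pi)-\epsilon V_{\max}.$$

*Proof.* Write $[k]=\{1,\dots,k\}$ and let $\Delta=1280\epsilon/\sqrt n$. For small $\epsilon_0$ we have $\Delta\le1/(2\sqrt n)$.

*The family.* Members are indexed by $\vartheta\in[k]^n$. Actions are vectors $(a_0,\dots,a_n)\in[k]^{n+1}$. Partition $[n]$ into groups of size $\kappa$. There are three kinds of factors.

- *Settings* $E_0,\dots,E_n$ start at $0$. The next value $e_i$ of $E_i$ is $a_i$ if $E_i=0$, and $E_i$ otherwise. A step is *live* if $e_0=e_1$.
- *Tokens* $Y_1,\dots,Y_n$ start at $\bot$. In a live step, all tokens of a group $\Gamma$ use one component. It gives $\bot$ with probability $\gamma$, and each $(j,x)\in\Gamma\times\{\pm1\}^k$ with probability $(1+\Delta x_{\vartheta_j})/(H\kappa2^k)$. In other steps they use a second component, given by the same formula with $\Delta=0$.
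- *Scores* $B_1,\dots,B_n$ start at $0$. If $B_i=0$ and $Y_i=(j,x)$, then $B_i$ moves to $x_{e_j}$. Otherwise it is unchanged.

Each deterministic factor has one identifier per next value, which gives the stated $|\mathcal Q|$. The reward is $\frac12+\frac12\sin(\sum_iB_i/\sqrt n)$. Only the first action $a$ matters, and it makes either all steps live or none.

*The cost of a wrong action.* If $a$ is live, let $h(a,\vartheta)$ be the fraction of $j\in[n]$ with $a_j\ne\vartheta_j$. Otherwise let $h(a,\vartheta)=1$.

At time $t\ge1$ the scores are independent, and each is nonzero with probability $p_t=1-\gamma^{t-1}$. Conditionally on being nonzero, $B_i$ has a mean $y_i\in[0,\Delta]$, and $\sum_i(\Delta-y_i)=n\Delta h$. The expected reward is

$$\tfrac12+\tfrac12\,\mathrm{Im}\prod_i(\alpha+\mathrm i\beta y_i),\qquad\alpha=1-p_t+p_t\cos\tfrac1{\sqrt n},\quad\beta=p_t\sin\tfrac1{\sqrt n}.$$

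On $[0,\Delta]^n$, each term of the product has modulus at least $1-1/(2n)$ and argument in $[0,1/n]$. A product of $n-1$ terms thus has real part at least $\frac12\cos1>\frac14$. Hence each partial derivative of the expected reward is at least $\beta/8$.

We have $\sin(1/\sqrt n)\ge3/(4\sqrt n)$ and $\sum_{t\ge1}\gamma^tp_t=H\gamma^2/(1+\gamma)\ge H/6$. Compared with the action that has $h=0$, action $a$ therefore loses at least

$$H\Delta\sqrt n\,h/64=20\epsilon Hh.$$

Let $\bar h$ be the mean of $h$ over the first action of $\pi_{out}$. The output is more than $\epsilon V_{\max}$ from optimal whenever $\bar h>1/20$.

*The batch.* Put

$$q=\frac{H\max\{n\log k,\;\log(1/\delta)\}}{8n\Delta^2},$$

which is at least $32$ for small $\epsilon_0$. At $s_0$, the policy $\pi_b$ draws $a_1,\dots,a_n$ uniformly. It sets $a_0=a_1$ with probability $q/(2N)$, and otherwise draws $a_0$ uniformly from the other values. Elsewhere it plays a fixed action.

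By Chebyshev's inequality, the number of live trajectories lies in $[q/4,q]$ with probability at least $3/4$. Each biased component then has between $\kappa q/2$ and $2\kappa q$ observations. For large $N$, with probability at least $3/4$, the non-live trajectories alone contain every other identifier at least $\kappa q$ times. Let $\mathcal E$ be the intersection of these events, so that $\Pr(\mathcal E)\ge1/2$. Since $L\le12n\log k+\log(1/\delta)$, the required bound on the counters holds on $\mathcal E$.

Condition on all actions and all non-live trajectories. Their law does not depend on $\vartheta$, and they determine $\mathcal E$. On $\mathcal E$, the rest of the batch is a function of at most $2\kappa q$ independent tokens per group. We use the Cauchy–Schwarz bound $Q(F)^2\le Q'(F)\,(1+\chi^2(Q\|Q'))$ for laws $Q,Q'$ and an event $F$.

*Case $n\log k\ge\log(1/\delta)$.* Draw $\vartheta$ uniformly, and draw $\hat a$ from $\pi_{out}(s_0,\cdot)$. Fix $j$ and the other coordinates of $\vartheta$. Let $Q_l$ be the law of the tokens when $\vartheta_j=l$, and let $Q_0$ be the law with the bias removed at index $j$. Then

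$$1+\chi^2(Q_l\|Q_0)\le\Big(1+\frac{\Delta^2}{H\kappa}\Big)^{2\kappa q}\le k^{1/4}.$$

It follows that

$$\Pr(\hat a_j=\vartheta_j)\le\frac1k\sum_l\sqrt{k^{1/4}Q_0(\hat a_j=l)}\le k^{-3/8}<0.8.$$

Thus $\mathbb E\bar h\ge0.2$ and $\Pr(\bar h>1/20)\ge0.15$. After removing the conditioning, $\mathcal E$ and failure occur together with average probability at least $0.075>\delta$.

*Case $n\log k<\log(1/\delta)$.* Draw $\vartheta$ uniformly from the two vectors $(1,\dots,1)$ and $(2,\dots,2)$. Let $Q_0$ be the law with all bias removed. There are at most $2nq$ tokens, so

$$1+\chi^2(Q_0\|Q_\vartheta)\le(1+2\Delta^2/H)^{2nq}\le\delta^{-1/2}.$$

The two values of $\bar h$ sum to at least one. For one of the two vectors, the event $\bar h\ge1/2$ therefore has $Q_0$-probability at least $1/2$, and hence $Q_\vartheta$-probability at least $\sqrt\delta/4$. After averaging over $\vartheta$ and removing the conditioning, $\mathcal E$ and failure occur together with probability at least $\sqrt\delta/16>\delta$.

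In both cases some member of the family attains the average. □

For $\kappa=1$ and $k=2$, every factor has at most five values. The linear dependence on $|X|$ is thus not caused by large domains.

### A Lower Bound for Maximum Likelihood Planning

**Proposition 4.** *For every $H\ge10$ there is an MDP with two factors and $|\mathcal Q|=O(H^4)$, and a batch of one-step trajectories of $\pi_b$, with the following property. For any $m\le H^2/6$, with probability at least $1/2$, all pairs are known and $V(\pi_{pol})\le V(\pi_b)-V_{\max}/6$.*

*Proof.* Let $d=\lceil H^4\rceil$. Both factors take values in $\{0,\dots,d\}\cup\{shop,won,out\}$. One component, written $*$, is uniform on $\{1,\dots,d\}$. The others are the point masses, shared by the two factors. The initial state is $(0,shop)$.

- From $(x,shop)$, *wait* leads to $(*,shop)$ and *commit* leads to $(*,x)$. For each value $v$, the action *leave*$_v$ leads to $(v,out)$.
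- From $(x,y)$ with $y$ a number, every action leads to $(*,won)$ if $x=y$, and to $(*,y)$ otherwise.
- States whose second factor is *won* or *out* are absorbing.

The reward is $0$, $1/4$, $1/2$ or $1$ according to whether the second factor is *shop*, *out*, a number or *won*.

The behavior policy commits with probability $H^2/(4N)$ and otherwise leaves with a uniform $v$. Hence $V(\pi_b)\ge\gamma H/4$. By Chebyshev's inequality, $N$ trajectories give $n(*)\in[H^2/6,H^2/3]$ with probability at least $0.64$. For large $N$, with probability at least $1/2$, this holds and all pairs are known.

In $\hat M$, committing to a number of empirical frequency $p$ is worth

$$\frac{\gamma H}2\Big(1+\frac{\gamma p}{1-\gamma+\gamma p}\Big).$$

At an unobserved number this equals $\gamma H/2$. Waiting once produces, in $\hat M$, a number with $p\ge3/H^2$. Waiting and then committing is strictly better, because $p\gamma(2\gamma-1)>(1-\gamma)^2$. Leaving is worse than both.

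Thus $\pi_{pol}$ waits at every unobserved number. In $M$, each draw is an observed number with probability at most $n(*)/d$. Hence $V(\pi_{pol})\le H^2n(*)/d\le1/3$, and the loss is at least $\gamma H/4-1/3\ge H/6$. □

On this MDP, for fixed $\epsilon$ and $\delta$, Theorem 1 needs a threshold of only $O(H\log^4H)$.

## Related Work

The closest result is that of Simão and Spaan (2019a). Their approach has been extended to unknown structure (Simão and Spaan 2019b) and to multi-agent problems (Bianchi et al. 2024). For flat models, Wienhöft et al. (2023) and Engelen et al. (2026) state tighter SPIBB bounds, whose thresholds remain quadratic in $H$ for a loss of $\epsilon V_{\max}$. Scholl et al. (2022) identified problems in the theory of the soft variant of SPIBB.

With a generative model and independent samples for each state-action pair, maximum likelihood planning attains the optimal rate up to logarithms (Agarwal, Kakade, and Yang 2020). Zurek and Chen (2026) determine the sample complexity of that setting up to a constant, with no lower-order term. Their sampling model assumes independence between pairs, which fails in factored data, and Proposition 4 shows that the difference matters. Lu et al. (2024) and Lu (2026) give generative-model bounds for factored problems, the latter relative to a fixed library of policies. These are tight up to logarithmic factors. Since $\log|S|$ is itself of order $|X|$, such statements leave the dependence on $|X|$ open.

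Our planner builds most directly on the tabular method of Chen, Lu, and Zhang (2026). It also uses truncated updates (Jin et al. 2024), monotone variance reduction (Sidford et al. 2018) and the total variance argument (Azar, Munos, and Kappen 2013). The sample sizes stated by Chen, Lu, and Zhang contain the cube of a logarithm of $|S||A|H/\delta$, which here would be cubic in $|X|$. The single martingale and the potential of Lemma 3 keep our bound linear in $\log Z$. Re-estimating the costs in Algorithm 1 removes all other logarithms from the leading term.

Splitting trajectories to separate counters from samples is an idea of Li et al. (2024). Pessimistic treatment of unknown pairs, with a discounted hitting-time penalty, appears in Kidambi et al. (2020). Comparing a pessimistic candidate with an optimistic baseline appears in Petrik, Ghavamzadeh, and Chow (2016). The divergence arguments in Proposition 2 and Theorem 2 are standard.

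## Conclusions and Future Work

We showed that the factored SPIBB theorem needs an exit term, and we gave an algorithm that achieves the corrected guarantee with zero admissible loss. Its threshold is of order $\kappa LH/\epsilon^2$ when $\epsilon^{-2}\ge\log^3(2H)$ and $t_{\max}\le H/\epsilon^2$. In that range it is minimax optimal up to a universal constant, for the parameters covered by Theorem 2.

At coarser accuracy a gap of at most $\log^3(2H)$ remains, and we have not determined the best dependence on $t_{\max}$. The lower bound uses a product action set and a non-additive reward, so smaller thresholds may be possible with few actions or additive rewards. Our constants are large, and we have not evaluated the algorithm empirically.
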